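\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Block-missing data in quantized linear systems: What an incomplete equation is worth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When blocks of a consistent linear system go missing, one usually either discards the affected equations or averages over the missing values, which converges slowly. Neither approach uses the fact that recorded data has finitely many bits. In this work, we ask how many incomplete equations determine the solution to working precision. Suppose there are $n$ unknowns, the matrix is recorded to $h$ bits, and the right side to $B\le nh$ bits. We prove that, for generic systems at high resolution, a row with $d$ missing entries is worth exactly $(1-dh/B)_+$ of an equation. If these weights sum to more than $n$ and each column is seen in a row of positive weight, the solution is determined to within $O(2^{-B})$, even if no row is complete and the missingness is adversarial. If they sum to less than $n$, no estimator has vanishing error. This gives a sharp threshold for $\ell$-tuple missing data and shows that longer tuples never raise it. Lastly, we give a polynomial-time algorithm that comes within one equation of the threshold when the incomplete rows share a missing block and one row is complete.
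\end{abstract}

\section{Introduction}

Sensors fail, and a failure usually removes several neighboring readings at once. If the readings are the coefficients of a linear system, even a modest failure rate can leave almost no equation intact. One would like to know how much the damaged equations still say about the solution.

Much of the existing work treats the missing values as noise to be averaged away. Ma and Needell \cite{MN} correct stochastic gradient descent (SGD) for independently missing entries, and Huynh, Ma, and Strand \cite{HMS} do so for entries that go missing in tuples of length $\ell$. Averaged and extrapolated variants appear in \cite{SBDJ,GS}. Risebrow and Berrett \cite{RB} determine minimax rates for regression with block-missing covariates. With $m$ rows, their squared error is of order $1/m$ and includes a term that does not shrink with the noise. When an adversary erases enough entries of a Gaussian matrix, Diakonikolas et al.\ \cite{DDKLP} show that the error stays positive even with no noise and unlimited rows.

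These results allow a missing entry to be any real number, but a digital sensor reports one of finitely many values. For example, suppose that a row has lost two 16-bit readings and that its right side was computed to 64 bits before the loss. Then 32 bits of the right side might pay for the lost readings and leave 32 bits of information about the solution. This suggests that the row is worth half an equation. The difficulty is that the readings cannot be decoded until the solution is known, and it is not clear that fractions of equations with different missing columns can be added.

In this paper, we prove that they can be added, and that recovery passes from impossible to accurate at working precision when their sum crosses the number of unknowns. The number of rows needed depends on the two precisions only through their ratio. Our results are asymptotic: the dimensions are arbitrary but fixed, and the precisions grow in proportion. We deduce the threshold for the tuple model of \cite{HMS}, give an efficient algorithm that exploits block structure, and discuss missingness caused by a noise threshold.

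\section{Background}

We first recall the tuple model, the closest work on discrete unknowns, and the facts about lattices that we use. Norms are Euclidean unless marked otherwise.

\subsection{SGD for Tuple-Missing Data}

Consider $Ax_\star=y$ with $A\in\R^{m\times n}$. One observes $y$, a binary mask $D$, and $\tilde A=D\odot A$. In the \emph{$\ell$-tuple model}, each row is cut into $n/\ell$ tuples of consecutive entries, and each tuple is present independently with probability $p$. The $\ell$-tuple mSGD method of \cite{HMS} steps against the unbiased gradient estimate
\[
p^{-2}\big(\tilde A_i^T(\tilde A_ix-py_i)-(1-p)(L\odot\tilde A_i^T\tilde A_i)x\big),
\]
where $L$ is block diagonal with $\ell\times\ell$ blocks of ones. With a fresh mask at each step, its expected squared error after $k$ steps is $O(\log k/k)$. In our setting, the mask is drawn only once.

\subsection{Systems with Discrete Unknowns}

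It is well known that one precise real number can reveal several integers. This idea underlies real interference alignment \cite{MOMK} and lattice methods for regression with discrete coefficients \cite{GZ} or shuffled rows \cite{HSS}. In those problems, the real multipliers of the integers are known.

Closer to us are problems in which both $x_\star$ and the whole discrete matrix are unknown. Behr and Munk \cite{BM} characterize identifiability from an exact right side. Nguyen and Stern \cite{NS} recover the column lattice of the matrix by basis reduction in the hidden subset sum problem; see also \cite{CG}. Notarnicola and Wiese \cite{NW} study this step for entries of size $\mu$, with the right side given modulo a large integer. They predict heuristically that a modulus of order $\mu^{mn/(m-n)}$ suffices, and prove that order $\mu^{n(n+1)}$ does. Our algorithm borrows their two-stage plan of finding the lattice and then its columns. We know of no earlier threshold for a partially observed matrix.

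\subsection{Rational Subspaces and Lattices}

A subspace $W\subseteq\R^N$ is \emph{rational} if it is spanned by integer vectors. Its \emph{height} $H(W)\ge1$ is the covolume of $W\cap\Z^N$ in $W$, with $H(\{0\})=1$. The constants below depend only on $N$.

\begin{itemize}
\item[(F1)] $H(W^\perp)=H(W)$, and there are $O(T^N)$ rational subspaces of height at most $T$ \cite{Sch}.
\item[(F2)] If $K$ is an origin-symmetric convex body in $W$ whose integer points span $W$, then $|K\cap\Z^N|=O(\vol(K)/H(W))$ \cite{Bli}.
\item[(F3)] A nonzero rational $W$ contains a nonzero integer vector of length $O(H(W))$ (Minkowski). A lattice of rank $d$ whose dual has minimum distance $s$ contains $d$ independent vectors of length at most $d/s$ \cite{Ban}.
\item[(F4)] If a lattice of rank $r$ contains $n$ independent vectors of length at most $\rho$, then the first $n$ vectors of an LLL-reduced basis have length at most $2^{r/2}\rho$ \cite{LLL}. Babai's algorithm finds a vector in a given coset of the lattice whose length is within a factor $2^{r/2}$ of the shortest \cite{Bab}. Both run in polynomial time on rational input.
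\end{itemize}

We also need that every coordinate projection $P$ satisfies
\begin{equation}\label{eq:proj}
H(PW)\le H(W).
\end{equation}
To see this, extend a basis of $W\cap\ker P\cap\Z^N$ to a basis of $W\cap\Z^N$. The first group of vectors has volume at least $1$. The others, after projection orthogonal to the first group, have volume at least that of their images under $P$. These images are independent integer vectors spanning $PW$.

\section{Main method}

Write $[t]_h=2^{-h}\lfloor2^ht\rfloor$ for truncation to $h$ binary places, applied entrywise. A row or matrix is \emph{$h$-bit} if its entries lie in $2^{-h}\Z\cap[-1,1)$.

\begin{definition}[Quantized system]\label{def:model}
Fix $m$, $n$, and a ratio $\beta>0$. Let $A^\circ\in[-1,1)^{m\times n}$ and $x_\star\in[-1,1]^n$. For each integer $h\ge1$, put $B=\lceil\beta h\rceil$, $Q=2^h$, $\eps=2^{-B}$, and
\[
A=[A^\circ]_h,\qquad y=[Ax_\star]_B.
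\]
The data are $y$, a mask $D$, and $\tilde A=D\odot A$. A pair $(A',x')$ is \emph{feasible} if $A'$ is $h$-bit, $D\odot A'=\tilde A$, $x'\in[-1,1]^n$, and $\|A'x'-y\|_\infty\le\eps$.
\end{definition}

Thus $y$ is consistent with the \emph{recorded} matrix up to rounding, and $(A,x_\star)$ is always feasible.

\begin{definition}[Weight of a mask]
Let $J_i$ be the set of columns missing from row $i$, and let $d_i=|J_i|$. Put
\[
w_i=\Big(1-\frac{d_i}{\beta}\Big)_+,\qquad \Gamma(D)=\sum_{i=1}^m w_i.
\]
Row $i$ is \emph{useful} if $w_i>0$. The mask is \emph{covering} if every column is observed in at least one useful row.
\end{definition}

Some covering condition is needed, since a column that is never seen can be negated together with its coordinate of $x_\star$.

\subsection{Main Result}

We consider $\beta\le n$, which means that an entry of $y$ has no more binary places than a whole row of $A$.

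\begin{theorem}\label{thm:main}
Let $0<\beta\le n$.

(a) For Lebesgue almost every $(A^\circ,x_\star)$, the following holds for all large $h$ and all covering masks with $\Gamma(D)>n$. Every feasible pair $(A',x')$ has $A'_I=A_I$, where $I$ is the set of useful rows, and
\[
\|x'-x_\star\|\le\frac{2\sqrt m}{\sigma_{\min}(A_I)}\,2^{-B}=O(2^{-B}).
\]

(b) Let $(A^\circ,x_\star)$ have any absolutely continuous law, and let $D$ depend on $A^\circ$, $x_\star$, and $h$ in any way. Then
\[
\lim_{\delta\to0}\ \sup_{h,\hat x}\ \Prob\big(\Gamma(D)<n,\ \|\hat x-x_\star\|\le\delta\big)=0,
\]
where $\hat x$ ranges over all estimators based on the data.
\end{theorem}

One might expect a total weight of $0.9n$ to reveal $90\%$ of the digits of $x_\star$. Part (b) says that it reveals only a bounded number of them. In the language of \cite{RXZ}, the transition is all-or-nothing. We first specialize the theorem to tuples.

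\begin{corollary}\label{cor:tuple}
Let $D$ follow the $\ell$-tuple model, let $0<t<1$, and let $S$ be binomial with parameters $n/\ell$ and $1-p$. Define
\begin{equation}\label{eq:threshold}
\gamma_\ell=\E\Big(1-\frac{\ell S}{\beta}\Big)_+,\qquad m_\star=\frac{n}{\gamma_\ell}.
\end{equation}
If $m\ge(1+t)m_\star$, then $D$ is covering with $\Gamma(D)>n$, except with probability at most $e^{-t^2n/4}+(n/\ell)(1-p)^{n+1}$. If $m\le(1-t)m_\star$, then $\Gamma(D)<n$, except with probability at most $e^{-t^2n/2}$. Moreover, for divisors $\ell\le\ell'$ of $n$,
\begin{equation}\label{eq:order}
1-(1-p)n/\beta\le\gamma_\ell\le\gamma_{\ell'}.
\end{equation}
\end{corollary}

\begin{proof}
The weights are independent, lie in $[0,1]$, and have mean $\gamma_\ell$, so Chernoff's bounds give the two exponential terms. If $\Gamma(D)>n$, at least $n+1$ rows are useful. Given which rows are useful, each of them contains a specified tuple independently with probability at least $p$, because restoring a tuple keeps a row useful. A union bound over tuples gives the remaining term.

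For \eqref{eq:order}, note that $\ell S/n$ is the mean of $n/\ell$ i.i.d.\ Bernoulli variables. This mean is the average of the means of all subcollections of size $n/\ell'$. Both inequalities now follow from Jensen's inequality.
\end{proof}

The proof of Theorem~\ref{thm:main} rests on the probability that one row fails to distinguish $x$ from $x+v$. This probability is unusually large when $v$ and $x$ satisfy approximate integer relations. We will show that, in spite of these exceptions, a row of weight $w$ has well-behaved moments up to order $n/w$. H\"older's inequality then adds the weights of different rows.

We write $f\lesssim g$ when $f\le Cg$ for a constant $C$ depending only on fixed parameters such as $m,n,\beta$ and the numbers $\eta,c$ below. In particular, $C$ never depends on $h$. Note that $Q^{-\beta}/2\le\eps\le Q^{-\beta}$.

For $\eta,c\in(0,1)$, let $G=G(\eta,c)$ be the set of $x\in[-1,1]^n$ such that
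\begin{equation}\label{eq:generic}
\dist(x_J,U)^{|J|-\dim U}\,H(U)^{|J|+\eta}\ge c
\end{equation}
for every nonempty set $J$ of columns and every proper rational subspace $U\subset\R^J$. Each $U$ excludes volume $O(cH(U)^{-|J|-\eta})$, and these terms are summable by (F1). Hence, for fixed $\eta$, the excluded volume tends to $0$ with $c$. Taking $U$ to be a hyperplane gives, for $x\in G$,
\begin{equation}\label{eq:dioph}
|z\cdot x_J|\ge c\|z\|^{1-|J|-\eta},\qquad 0\ne z\in\Z^J.
\end{equation}

For the next three lemmas, fix a possibly empty set $J$ of $d$ columns, and put $N=n+d$. Let $\Omega=G\times[-3,3]^n$, and for $(x,v)\in\Omega$ write $u=(v,x_J)\in\R^N$. Let $R_J(x,v)$ be the number of pairs $(a,a')$ of $h$-bit rows that agree outside $J$ and satisfy
\begin{equation}\label{eq:collide}
|a'\cdot(x+v)-a\cdot x|\le(n+2)\eps.
\end{equation}
As in lattice point counting \cite{EMM}, we control this number by a maximum over rational subspaces $W\subseteq\R^N$. Define
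\[
\Lambda_k(u)=\max_{\dim W=k}\frac{1}{Q^kH(W)\,(\eps+\dist(u,W))}
\]
and $\Lambda=\max_{0\le k\le N}\Lambda_k$. The maxima exist by (F1), and
\begin{equation}\label{eq:trivial}
\Lambda_k\le Q^{-k}/\eps\lesssim Q^{\beta-k}.
\end{equation}

\begin{lemma}\label{lem:count}
$R_J(x,v)\lesssim\eps Q^N\Lambda(u)$.
\end{lemma}

\begin{proof}
The map $(a,a')\mapsto z=Q(a',(a'-a)_J)\in\Z^N$ is injective, and $z\cdot u=Q(a'\cdot(x+v)-a\cdot x)$. So $R_J$ is at most the number of integer points in
\[
K=\{z:\|z\|\le(n+2)Q,\ |z\cdot u|\le(n+2)\eps Q\}.
\]
Let $V$ be the span of these points, $W=V^\perp$, and $k=\dim W$. The projection of $u$ onto $V$ has length $\dist(u,W)$. Thus $K\cap V$ is a ball cut by a slab, and
\[
\vol(K\cap V)\lesssim Q^{N-k}\frac{\eps}{\eps+\dist(u,W)}.
\]
Apply (F2) and $H(V)=H(W)$. If $V=\{0\}$, the count is $1=\eps Q^N\Lambda_N$.
\end{proof}

\begin{lemma}\label{lem:sup}
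Let $1\le d<\beta$ and $g=(\beta-d)/d$. On $\Omega$ we have $\Lambda_0\lesssim1$, and $\Lambda_k\lesssim Q^{kg+\beta\eta}$ for every $k$.
\end{lemma}

\begin{proof}
Taking $U=\{0\}$ in \eqref{eq:generic} gives $\|x_J\|\gtrsim1$, so $\Lambda_0\lesssim1$. For $k\ge d$, use \eqref{eq:trivial} and $\beta-k\le dg\le kg$.

Now let $\dim W=k<d$, and put $\rho=\eps+\dist(u,W)\lesssim1$. The projection $U$ of $W$ onto the last $d$ coordinates has dimension at most $k$. It satisfies $\dist(x_J,U)\le\rho$, and $H(U)\le H(W)$ by \eqref{eq:proj}. Hence \eqref{eq:generic} gives $\rho^{d-k}H(W)^{d+\eta}\gtrsim1$, and so
\[
(H(W)\rho)^{d+\eta}\gtrsim\rho^{k+\eta}\ge\eps^{k+\eta}.
\]
Therefore $\Lambda_k\lesssim Q^{-k}\eps^{-k/d-\eta}\lesssim Q^{kg+\beta\eta}$.
\end{proof}

\begin{lemma}\label{lem:moment}
Suppose that $d<\beta<N$, or that $d=0$ and $\beta=n$. Put $M=n/(1-d/\beta)$. Then
\begin{equation}\label{eq:critical}
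\int_\Omega\Lambda^M\lesssim h\,Q^{\beta M\eta}.
\end{equation}
For each fixed $0<t<M$ and all sufficiently small $\eta$,
\begin{equation}\label{eq:subcritical}
\int_\Omega\Lambda^t\lesssim1.
\end{equation}
\end{lemma}

\begin{proof}
We begin with a tail bound. Let $\lambda\ge1$ and $s=1/(\lambda Q^k)$. If $\Lambda_k(u)>\lambda$, then $u$ is within $s/H(W)$ of a $k$-dimensional $W$ with $H(W)\le s/\eps$. For $k\ge1$, summing over dyadic ranges of heights with (F1) gives
\begin{align}
\vol\{(x,v)\in\Omega:\Lambda_k>\lambda\}
&\lesssim\sum_{H(W)\le s/\eps}\Big(\frac{s}{H(W)}\Big)^{N-k}\nonumber\\
&\lesssim s^{N-k}(s/\eps)^k\nonumber\\
&\lesssim\lambda^{-N}Q^{-k(N-\beta)}.\label{eq:tail}
\end{align}
The same bound holds for $k=0$, where there is only one subspace.

If $d=0$, then $M=N\ge\beta$. Both claims follow by integrating \eqref{eq:tail} over $1\le\lambda\le1/\eps$.

If $d\ge1$, a direct calculation gives the identity
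\[
N-\beta=g(M-N),
\]
so $M>N$. The term $\Lambda_0$ is bounded. For $k\ge1$, integrating \eqref{eq:tail} gives
\[
\int_{\Omega\cap\{\Lambda_k>1\}}\Lambda_k^N\lesssim h\,Q^{-kg(M-N)}.
\]
For $N\le t\le M$, we bound the remaining factor $\Lambda_k^{t-N}$ by Lemma~\ref{lem:sup} and obtain
\[
\int_\Omega\Lambda_k^t\lesssim1+h\,Q^{\beta M\eta-kg(M-t)}.
\]
Taking $t=M$ proves \eqref{eq:critical}. If $t<M$, the exponent is negative for small $\eta$. This proves \eqref{eq:subcritical} for $t\ge N$, and hence for smaller $t$ as well.
\end{proof}

Let $\pi_i(x,v)$ be the probability that a uniform $h$-bit row $a$ admits an $h$-bit row $a'$ that agrees with it outside $J_i$ and satisfies \eqref{eq:collide}. For a useful row, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:pi}
\pi_i\le\frac{R_{J_i}}{(2Q)^n}\lesssim Q^{d_i-\beta}\Lambda(v,x_{J_i})\lesssim\eps^{w_i}\Lambda(v,x_{J_i}).
\end{equation}
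The moment bounds limit the number of false solutions. To exclude them entirely, we show that each one is likely to be rejected by some row. Let $\tau=\beta+1-\lceil\beta\rceil\in(0,1]$, so that $\beta-d\ge\tau$ for all integers $d<\beta$. Put $\theta=\tau/(5n)$.

\begin{lemma}\label{lem:rigid}
Let $\beta\le n$, let $\eta\le\theta/n$, let $D$ be covering, and let $h$ be large. If $(x,v)\in\Omega$ and $\pi_i(x,v)\ge Q^{-\theta}$ for every useful row, then $\|v\|\lesssim\eps Q^\theta$.
\end{lemma}

\begin{proof}
Fix a useful row $i$, and write $d=d_i$ and $u=(v,x_{J_i})$. By \eqref{eq:pi}, $\Lambda(u)\gtrsim Q^{\beta-d-\theta}$. On the other hand, $\Lambda_k\lesssim Q^{\beta-d-4\theta}$ for $k\ne d$. This follows from \eqref{eq:trivial} when $k>d$, and from Lemma~\ref{lem:sup} and $g\ge5\theta$ when $k<d$. So the maximum occurs at $k=d$, and some $d$-dimensional $W$ satisfies
\[
H(W)(\eps+\dist(u,W))\lesssim\eps Q^\theta.
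\]
In particular, $H(W)\lesssim Q^\theta$.

Fix a coordinate $j$ of $v$, and project $W$ onto the $d+1$ coordinates holding $(v_j,x_{J_i})$. The image is a proper subspace. By \eqref{eq:proj}, (F1), and (F3), it is orthogonal to a nonzero integer vector $(q_i,z_i)$ of length $\lesssim H(W)$. Viewing $z_i$ as a vector in $\Z^n$ supported on $J_i$, we get
\begin{equation}\label{eq:relation}
|q_iv_j+z_i\cdot x|\lesssim\eps Q^\theta,\qquad |q_i|,\|z_i\|\lesssim Q^\theta.
\end{equation}

Since $(2n+2)\theta<\beta$, \eqref{eq:dioph} shows that, for large $h$, the only $z\in\Z^n$ with $\|z\|\lesssim Q^{2\theta}$ and $|z\cdot x|\lesssim\eps Q^{2\theta}$ is $z=0$. This first implies $q_i\ne0$. Eliminating $v_j$ between the relations of two useful rows $i$ and $i'$, it also implies $q_{i'}z_i=q_iz_{i'}$. Thus all the $z_i$ have the same support, which lies in the intersection of the sets $J_i$. That intersection is empty because $D$ is covering. So $z_i=0$, and \eqref{eq:relation} gives $|v_j|\lesssim\eps Q^\theta$.
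\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
There are finitely many masks, so we fix one. Take $(A^\circ,x_\star)$ uniform, so that the rows of $A$ are independent uniform $h$-bit rows. Write $\Gamma=\Gamma(D)$ and $s=n/\Gamma<1$. Choose $\eta\le\theta/n$ with $\beta m\eta<\theta(1-s)$.

Let $\mathcal B_h$ be the event that $x_\star\in G$ and some feasible pair has $\|x'-x_\star\|\ge2\eps Q^{2\theta}$. Such a pair satisfies $\|A'x'-Ax_\star\|_\infty\le2\eps$. Hence \eqref{eq:collide} holds in every row, with $x=x_\star$, for all $v$ in the cube of side $2\eps$ centered at $x'-x_\star$. For large $h$, these points $(x_\star,v)$ lie in
\[
\Omega'=\{(x,v)\in\Omega:\|v\|\ge\eps Q^{2\theta}\}.
\]
By Markov's inequality, Fubini's theorem, and the independence of the rows,
\[
\Prob(\mathcal B_h)\lesssim\eps^{-n}\int_{\Omega'}\prod_{i\in I}\pi_i.
\]
On $\Omega'$, Lemma~\ref{lem:rigid} gives $\prod_{i\in I}\pi_i\le Q^{-\theta}$. H\"older's inequality with exponents $\Gamma/w_i$ then yields
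\begin{align*}
\Prob(\mathcal B_h)
&\lesssim\eps^{-n}Q^{-\theta(1-s)}\int_\Omega\prod_{i\in I}\pi_i^s\\
&\le\eps^{-n}Q^{-\theta(1-s)}\prod_{i\in I}\Big(\int_\Omega\pi_i^{n/w_i}\Big)^{w_i/\Gamma}\\
&\lesssim h\,Q^{\beta m\eta-\theta(1-s)}.
\end{align*}
The last step uses \eqref{eq:pi} and \eqref{eq:critical}, which bound the $i$th integral by a constant times $\eps^nhQ^{\beta n\eta/w_i}$. The result is summable in $h$. Apply the Borel--Cantelli lemma and let $c\to0$. Almost surely, $x_\star$ lies in some $G(\eta,c)$, and for all large $h$ every feasible pair has $\|x'-x_\star\|<2\eps Q^{2\theta}$.

Now take $i\in I$. The integer vector $z=Q(A'_i-A_i)$ is supported on $J_i$, with $\|z\|\lesssim Q$ and $|z\cdot x_\star|\lesssim Q^{1-\beta+2\theta}$. If $z\ne0$, then \eqref{eq:dioph} gives $|z\cdot x_\star|\gtrsim Q^{1-d_i-\eta}$. This is impossible for large $h$, since $2\theta+\eta<\beta-d_i$. Thus $A'_I=A_I$, and $\|A_I(x'-x_\star)\|\le2\sqrt m\,\eps$. Finally, $|I|>n$, so $\sigma_{\min}(A_I)\to\sigma_{\min}(A_I^\circ)>0$ almost surely.
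\end{proof}

For part (b), we use a second moment argument in the spirit of \cite{RXZ} to show that the posterior puts little mass near $x_\star$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each fixed mask, an estimator succeeds on some set of pairs $(A^\circ,x_\star)$. By a union bound over masks and absolute continuity, it suffices to show that this set has uniformly small volume when $\Gamma<n$. So we fix such a mask and take $(A^\circ,x_\star)$ uniform.

We first reveal extra digits so that every row has positive weight. Put $\beta_i=\beta$ for useful rows and $\beta_i=d_i+\kappa$ for the others. Choose $\kappa\in(0,1)$ so small that the weights $w_i'=1-d_i/\beta_i$ have sum $\Gamma'<n$. Let $B_i=\lceil\beta_ih\rceil\ge B$ and $\eps_i=2^{-B_i}$. Replace $y_i$ by $[A_ix_\star]_{B_i}$, which determines the old value. Lemmas~\ref{lem:count} and~\ref{lem:moment} apply to row $i$ with $\beta_i$ in place of $\beta$, and we write $\Lambda^{(i)}$ for the corresponding function. Fix $n'\in(\Gamma',n)$, and take $\eta$ so small that \eqref{eq:subcritical} holds for each row with exponent $n'/w_i'$.

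Let $f_i(x)$ be the fraction of the $(2Q)^{d_i}$ completions $a'$ of row $i$ with $[a'\cdot x]_{B_i}=y_i$. The likelihood of $y$ given $\tilde A$ and $x_\star=x$ is $\prod_if_i(x)$. Let
\[
Z=2^{-n}\int_{[-1,1]^n}\prod_if_i(x)\,dx,
\]
and let $Z_\delta$ be the same integral restricted to $\|x-x_\star\|\le2\delta$. Then $Z_\delta/Z$ is the posterior mass within $2\delta$ of $x_\star$.

Put $\Pi=\prod_i\eps_i$. The vector $y$ takes $\lesssim1/\Pi$ values, and $Z$ is the probability of the observed value given $\tilde A$. Hence $\Prob(Z\le\zeta\Pi)\le C_0\zeta$ for all $\zeta>0$, where $C_0$ depends only on $m$ and $n$.

Given $x_\star=x\in G$, the rows are independent. By Lemma~\ref{lem:count}, the conditional mean of $f_i(x+v)$ is $\lesssim\eps_i\Lambda^{(i)}(v,x_{J_i})$. H\"older's inequality with exponents $n'/w_i'$, and the remaining exponent on the indicator, gives
\[
\E\big[Z_\delta\mathbf 1_{x_\star\in G}\big]\lesssim\Pi\int_\Omega\mathbf 1_{\|v\|\le2\delta}\prod_i\Lambda^{(i)}\lesssim\Pi\,\delta^\alpha,
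\]
where $\alpha=n(1-\Gamma'/n')>0$.

Let $\phi$ be the posterior mass within $\delta$ of $\hat x$. The probability that $\hat x$ succeeds while $\phi\le\zeta$ is at most $\zeta$. If it succeeds while $\phi>\zeta$, then $Z_\delta/Z>\zeta$, so either $Z\le\zeta\Pi$ or $Z_\delta>\zeta^2\Pi$. Therefore
\[
\Prob(\|\hat x-x_\star\|\le\delta)\le(1+C_0)\zeta+\Prob(x_\star\notin G)+C\delta^\alpha/\zeta^2,
\]
with $C$ independent of $h$, $\hat x$, $\delta$, and $\zeta$. Let $\delta\to0$, and then let $\zeta,c\to0$.
\end{proof}

\subsection{An Efficient Algorithm}

Theorem~\ref{thm:main}(a) accepts any feasible pair, but exhaustive search takes time exponential in $h$. Block structure gives a faster route, because many rows then lose entries from the same set $J$ of columns. Algorithm~\ref{alg:lattice} uses only those rows.

\begin{algorithm}
\caption{Lattice completion}\label{alg:lattice}
\begin{algorithmic}[1]
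\REQUIRE The data and a set $J$ of $d\ge1$ columns.
\STATE Let $I=\{i:J_i\subseteq J\}$ and $r=|I|$. Let $E\subseteq\R^r$ be the span of $y_I$ and the columns of $\tilde A_I$ outside $J$.
\STATE Find an LLL-reduced basis of $\Z^r$ for the norm
\[
\|z\|_*^2=\dist(z,E)^2+\eps^2\|z\|^2.
\]
Let $\hat W$ be the span of its first $n$ vectors.
\STATE For each $j\in J$, choose $i\in I$ with $D_{ij}=1$. Use Babai's algorithm in the Euclidean norm to find a short $z\in\hat W\cap\Z^r$ with $z_i=Q\tilde A_{ij}$. Take $z/Q$ as column $j$.
\STATE Solve the completed rows by least squares.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:lattice} runs in time polynomial in $m,n,h,B$. For every $\beta>0$, almost every $(A^\circ,x_\star)$, and all large $h$, it recovers $A_I$ exactly and $x_\star$ to within $O(2^{-B})$ whenever each column is observed in some row of $I$ and
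\begin{equation}\label{eq:algcond}
r(1-d/\beta)>n.
\end{equation}
\end{theorem}

For example, suppose that one row is complete and all the others miss exactly $J$. The algorithm then succeeds when $\Gamma(D)\ge n+1$, whereas for $\beta\le n$ every method fails when $\Gamma(D)<n$.

The theorem also applies beyond the range of Theorem~\ref{thm:main}. If $m>n$ and $\beta>mn/(m-n)$, we may take $J$ to be all the columns, and one observed entry per column suffices. This is the exponent predicted in \cite{NW} for the modular problem, proved here for generic matrices and a real right side.

There are finitely many choices of $I$ and $J$, so we fix them. Write $X=QA_I\in\Z^{r\times n}$, let $W$ be its column space, and let $X_J$ denote its columns in $J$. The next lemma counts matrices through the subspaces that contain their columns, as in \cite{Kat}.

\begin{lemma}\label{lem:sep}
Let $r>n$ and $\eta>0$. For almost every $A^\circ$ and all large $h$:
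(i) $X\Z^n$ has index at most $Q^\eta$ in $W\cap\Z^r$, and
(ii) every $z\in\Z^r\setminus W$ has $\dist(z,W)>Q^{-n/(r-n)-\eta}$.
\end{lemma}

\begin{proof}
Take $A^\circ$ uniform. Almost surely $X$ has rank $n$ for large $h$, so we count only matrices of rank $n$. If (i) fails, then $V=W$ has dimension $k=n$ and height $\lesssim T=Q^{n-\eta}$. If (ii) fails at $z$, subtract an element of $X\Z^n$ so that $\|z\|\lesssim Q$. Then $V=W+\R z$ has dimension $k=n+1$ and height $\lesssim T=Q^{n-n/(r-n)-\eta}$.

In either case, $V$ contains the columns of $X$ and is spanned by integer vectors of length $\lesssim Q$. By (F2) and (F1), the number of such $X$ is
\[
\lesssim\sum_{H(V)\lesssim T}\Big(\frac{Q^k}{H(V)}\Big)^n\lesssim Q^{kn}T^{r-n}=Q^{rn-\eta(r-n)}.
\]
There are $(2Q)^{rn}$ equally likely matrices, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
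The form $\|\cdot\|_*^2$ is rational with polynomial bit size. The running time follows from (F4) and integer linear algebra.

Condition \eqref{eq:algcond} implies $r>n$ and $\beta/d-1>n/(r-n)$. So we can choose $0<\eta<1/(2n+2)$ with
\begin{equation}\label{eq:rho}
\rho:=Q\eps^{1/(d+\eta)}=o\big(Q^{-n/(r-n)-\eta}\big).
\end{equation}
For almost every $(A^\circ,x_\star)$, the vector $x_\star$ and all rows of $A^\circ$ lie in $G(\eta,c)$ for some $c$, and $\sigma_{\min}(X)\gtrsim Q$ for large $h$. Constants may now depend on $(A^\circ,x_\star)$. Write $x=x_\star$.

First, we show that $W$ contains $n$ independent integer vectors with $\|z\|_*\lesssim\rho$. The columns of $X$ outside $J$ lie in $E$, so they have $\|z\|_*\lesssim\eps Q\le\rho$. Let $F$ be the linear map of $\R^J$ that multiplies $x_J$ by $\eps$ and fixes $x_J^\perp$. Since $\|Xx-Qy_I\|\lesssim\eps Q$, we have $\dist(X_Jx_J,E)\lesssim\eps Q$. Hence
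\[
\|X_J\omega\|_*\lesssim Q\|F\omega\|\qquad\text{for all }\omega\in\R^J.
\]
The dual of $F\Z^J$ is $F^{-1}\Z^J$. If $0\ne z\in\Z^J$ and $s=\|F^{-1}z\|$, then $\|z\|\le s$ and $|z\cdot x_J|\lesssim\eps s$. So \eqref{eq:dioph} gives $s\gtrsim\eps^{-1/(d+\eta)}$. By (F3), there are $d$ independent $\omega\in\Z^J$ with $Q\|F\omega\|\lesssim\rho$. Their images under $X_J$ are the remaining $d$ vectors.

Next, we show that $\hat W=W$. By (F4), each of the first $n$ reduced vectors $z$ has $\|z\|_*\lesssim\rho$. Its projection $e$ onto $E$ satisfies $\|z-e\|\lesssim\rho$ and $\|e\|\lesssim\rho/\eps$. Write $e=\xi y_I+e_0$, with $e_0$ in the span of the columns outside $J$. The distance from $y_I$ to that span is at least $\sigma_{\min}(A_I)\|x_J\|-\sqrt r\,\eps\gtrsim1$, so $|\xi|\lesssim\rho/\eps$. As $\dist(y_I,W)\lesssim\eps$, we get $\dist(z,W)\lesssim\rho$. By \eqref{eq:rho} and Lemma~\ref{lem:sep}(ii), $z\in W$.

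Finally, we show that Step 3 returns the true columns. Column $j$ of $X$ lies in the coset being searched. By (F4), the output differs from it by some $z\in W\cap\Z^r$ with $z_i=0$ and $\|z\|\lesssim Q$. Let $q\le Q^\eta$ be the index in Lemma~\ref{lem:sep}(i). Then $qz=X\omega$ with $\omega\in\Z^n$ and $\|\omega\|\lesssim Q^\eta$. Since $A_i\omega=0$, we have $|A_i^\circ\omega|\lesssim Q^{\eta-1}$. If $\omega\ne0$, then \eqref{eq:dioph} applied to $A_i^\circ$ gives $|A_i^\circ\omega|\gtrsim Q^{-n\eta}$, a contradiction for large $h$. So $A_I$ is recovered, and the least squares error is at most $\sqrt r\,\eps/\sigma_{\min}(A_I)$.
\end{proof}

\subsection{Relation to $\ell$-tuple mSGD and Deletion}

To reach error $2^{-B}$, the guarantee for $\ell$-tuple mSGD calls for at least on the order of $4^B$ freshly masked rows. Deleting all incomplete rows requires about $np^{-n/\ell}$ rows. The optimal number is $m_\star$ in \eqref{eq:threshold}, and it has two notable regimes. If $\beta\le\ell$, then $\gamma_\ell=p^{n/\ell}$, so deletion cannot be improved. If $\beta\ge(1+t)(1-p)n$ for some $t>0$, then \eqref{eq:order} gives $m_\star\le(1+1/t)n$ for every $\ell$.

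The convergence bound in \cite{HMS} does not depend on $\ell$. By \eqref{eq:order}, the threshold favors a few long outages over many short ones at the same loss rate. Long tuples also help computationally. If $J$ consists of $k$ tuples, a row enters Algorithm~\ref{alg:lattice} with probability $p^{n/\ell-k}$. The best choice of $k$, where $k=0$ means deletion, needs about $n/\gamma'_\ell$ rows, with
\[
\gamma'_\ell=\max_{0\le k\le n/\ell}p^{n/\ell-k}(1-k\ell/\beta)_+.
\]
The binomial theorem gives $\gamma_\ell\le(2-p)^{n/\ell}\gamma'_\ell$. Thus, with a bounded number of tuples per row, polynomial time costs at most a constant factor in the number of rows, uniformly in $p$, $\ell$, and $\beta\le n$.

\section{Numerical illustration}

Table~\ref{tab} evaluates \eqref{eq:threshold} for $n=30$ and $p=0.6$, values used in the synthetic experiments of \cite{HMS}. The entries are rounded values of the formula, not simulation results. The gain over deletion is largest for short tuples, where complete rows are rare. At $\beta=n$, the threshold is $n/p$ for every tuple length.

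\begin{table}[!h]
\centering
\caption{Rows needed by deletion and the threshold $m_\star$}
\label{tab}
\begin{tabular}{c|r|rrr}
$\ell$ & Deletion & $\beta=8$ & $\beta=16$ & $\beta=30$\\ \hline
2 & 63,805 & 974 & 112 & 50\\
5 & 643 & 257 & 97 & 50\\
15 & 83 & 83 & 77 & 50
\end{tabular}
\end{table}

\section{Application - \textit{Noise-Threshold Missingness}}

In the glucose monitoring experiment of \cite{HMS}, a tuple is discarded when its noise reading is too high. Such a mask may depend on the data, in which case the gradient correction need not be unbiased. Theorem~\ref{thm:main} allows this dependence. If at most a fraction $q$ of the entries is removed, by any rule, then
\[
\Gamma(D)\ge m(1-qn/\beta).
\]
That experiment has $m=365$, $n=10$, and $q\approx0.4$. For these parameters, every covering mask is above the threshold when $4.2\le\beta\le10$.

This is a statement about generic systems of that shape at high resolution, and it does not certify the particular data set. It also needs a right side that agrees with the recorded matrix to $B$ bits. A computed right side, such as the projected one used in \cite{HMS}, can have this property. Raw glucose readings do not.

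\section{Conclusions}

We determined what an incomplete equation is worth in a quantized linear system with $B\le nh$. A row with $d$ missing entries contributes $(1-dh/B)_+$, the contributions add across arbitrary missingness patterns, and for covering masks recovery is all-or-nothing at total weight $n$. We derived the threshold for tuple-missing data and showed that lattice reduction nearly attains it when rows share a missing block.

Three questions remain open. For $B>nh$, we have the sufficient condition of Theorem~\ref{thm:alg} but no sharp threshold for general masks. Our proofs do not cover a fixed number of bits with growing dimension. Finally, we do not know whether the threshold can be attained in polynomial time when the rows have many different missingness patterns.

\end{document}
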